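# One Record Is Enough: Exact Separation of Aleatoric and Epistemic Uncertainty without Independent Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist methods separate aleatoric from epistemic uncertainty by using independent replicates of each measurement. Experiments often provide a single correlated time signal instead. We show that one stationary ergodic record per input suffices, with no assumption on mixing, provided that its length is random. We also determine which quantities such a record can estimate. A continuous functional of the output distribution has a nonnegative unbiased estimator exactly when it is nonnegative and concave. It has an unbiased estimator exactly when it is a difference of bounded concave functions. Records of bounded length give only affine functionals, such as the total uncertainty. Finally, we construct a confidence bound on the epistemic error that needs no calibration and adapts to the unknown memory of the signal. With $B$ measurements of short-memory signals it attains the optimal rate $B^{-1/2}$, whereas records of equal length cannot beat $B^{-1/3}$.

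## 1 Introduction

The error of a regression model mixes the noise of the measurements, which is *aleatoric*, with the inaccuracy of the model, which is *epistemic*. Better training removes only the second. With one label per input and no assumptions, the two cannot be told apart (Barber, 2020; Bengs et al., 2023).

Johnson et al. (2024) overcame this obstacle in classification by collecting two independent labels per input. Foglia et al. (2025) carried the idea to regression, where the covariance of a calibrated pair model equals its epistemic variance. They argue that experimental science supplies the required data. In both of their physical experiments, however, the two labels come from the same time signal. The wind tunnel labels are random instants of one record. The drone labels come from the two halves of one record, whose independence is justified by ergodicity.

Ergodicity implies neither independence nor any rate of convergence for time averages (Krengel, 1978). A slow fluctuation can therefore look like a model error for as long as the experiment lasts. This raises the question of whether the frequentist approach can be made rigorous for such data.

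It can, if the records have different lengths. The contributions are as follows.

- One record of mean length $1+\varepsilon$ is turned into two *exactly* uncorrelated replicates. Their variance is doubled, and this factor is optimal (Theorem 2.1).
- The continuous functionals that one record can estimate are characterized (Theorem 2.3). This is the main result. It covers the aleatoric and epistemic parts of every continuous loss. It also gives a strictly proper loss for the whole second-order distribution (Corollary 2.4).
- The functionals that admit valid and consistent upper confidence bounds are exactly the convex ones (Theorem 2.5). For the epistemic variance, one such bound is minimax optimal for every memory exponent, up to a logarithm at one critical value (Theorems 2.6 and 2.7).

## 2 Methodology

### 2.1 Formalization

At input $x$, the experiment produces a *record* $Y_1,Y_2,\dots$ with values in $\mathcal Y$ and law $P_x$. The standing assumption is that $P_x$ belongs to $\mathcal E$, the set of stationary ergodic laws. Its dependence structure is unknown and may vary with $x$. The one-time marginal of $P_x$ is denoted $p_x$, and its mean $\mu(x)$. A *world* consists of a law for the input $X$ and a measurable map $x\mapsto P_x$.

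An *estimator* reads one record up to a stopping time $\tau$ and returns a value $Z$. It may use independent auxiliary randomness, and it must stop almost surely under every $P\in\mathcal E$.

Let $\Delta$ be the set of probability laws on $\mathcal Y$, with the weak topology. Write $p_P$ for the marginal of $P$. An estimator is *unbiased* for $\Phi:\Delta\to\mathbb R$ if
$$\mathbb E_P|Z|<\infty\quad\text{and}\quad \mathbb E_PZ=\Phi(p_P)\qquad\text{for every }P\in\mathcal E .$$

The estimators below draw an independent integer $N\ge0$ with $\mathbb P(N=j)=q_j>0$ for all $j$, and read $2^N$ measurements. Any such $q$ is allowed. For $0<\varepsilon\le1$, taking $q_j=\varepsilon4^{-j}$ for $j\ge1$ gives a mean length below $1+\varepsilon$.

All proofs are in Appendix A.

### 2.2 Replicates from One Record

Let $\mathcal Y=\mathbb R^d$. For $j\ge1$, let $D_j$ be half the difference between the averages of the first and second halves of $Y_1,\dots,Y_{2^j}$. Put $D_0=0$. With an independent fair sign $\chi$, define
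$$Y^\pm=Y_1\pm\chi\,\frac{D_N}{\sqrt{q_N}} .$$

**Theorem 2.1.** *For every $P\in\mathcal E$ whose marginal has mean $\mu$ and finite covariance $\Sigma$,*
$$\mathbb E Y^\pm=\mu,\qquad \operatorname{Cov}(Y^+,Y^-)=0,\qquad \operatorname{Cov}(Y^\pm)=2\Sigma .$$
*The factor 2 is optimal. Suppose that an estimator returns two uncorrelated values with mean $\mu$ and variance at most $\kappa\operatorname{Var}(Y_1)$, for every ergodic $\{0,1\}$-valued record. Then $\kappa\ge2$.*

The feedback model of Foglia et al. can now be trained on the triplets $(x,Y^+,Y^-)$. As in their work, $[x]$ denotes the set of inputs that the model does not distinguish from $x$.

**Corollary 2.2.** *Let $d=1$ and $\mathbb EY_1^2<\infty$. Suppose that the mean and covariance matrix predicted at $x$ are those of $(Y^+,Y^-)$ given $X\in[x]$. Then the predicted covariance and marginal variance satisfy*
$$\operatorname{cov}_\theta(x)=\operatorname{Var}\big(\mu(X)\mid[x]\big),\qquad \tfrac12\big(\sigma_\theta^2(x)-\operatorname{cov}_\theta(x)\big)=\mathbb E\big[\operatorname{Var}(Y_1\mid X)\mid[x]\big].$$

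Their covariance identity thus holds exactly for correlated signals.

### 2.3 What One Record Can Estimate

Variance is only one measure of uncertainty. For a general loss $\ell$ and a prediction $a$, the usual decomposition is
$$\underbrace{\int\ell(a,y)\,p(dy)}_{\text{total}}=\underbrace{\inf_b\int\ell(b,y)\,p(dy)}_{\text{aleatoric}}+\text{epistemic}.$$
As functions of $p$, the three terms are affine, concave and convex, respectively.

Let $\hat p_j$ be the empirical law of $Y_1,\dots,Y_{2^j}$, and let $\hat p_j'$ be that of the next $2^j$ values. Define
$$I_0[\Phi]=\Phi(\hat p_0),\qquad I_j[\Phi]=\Phi(\hat p_j)-\tfrac12\Phi(\hat p_{j-1})-\tfrac12\Phi(\hat p'_{j-1})\quad(j\ge1),$$
and
$$Z_\Phi=I_0[\Phi]+\mathbf 1_{\{N\ge1\}}\frac{I_N[\Phi]}{q_N}. \tag{1}$$

**Theorem 2.3.** *Let $\mathcal Y$ be a compact metric space, and let $\Phi:\Delta\to\mathbb R$ be continuous.*

*(a) $\Phi$ has a nonnegative unbiased estimator if and only if it is nonnegative and concave.*

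*(b) $\Phi$ has an unbiased estimator if and only if it is the difference of two bounded concave functions on $\Delta$.*

*(c) $\Phi$ has an unbiased estimator with $\tau$ bounded by a constant if and only if it is affine. The same is true for unbiased estimators with finite variance under every $P\in\mathcal E$.*

*(d) If $\Phi$ has any unbiased estimator, then $Z_\Phi$ is one, for every choice of $q$. It is nonnegative in case (a). Among all unbiased estimators, it minimizes $\sup_{P\in\mathcal E}\mathbb E_P|Z|$.*

Part (a) gives an operational meaning to aleatoric uncertainty. The nonnegative concave functionals, or generalized entropies, are precisely the quantities that one record can measure with a nonnegative unbiased reading. Examples are the variance, the CRPS entropy and, for finite $\mathcal Y$, the Shannon entropy and the Bayes error.

Part (b) covers both components of the decomposition, but not every continuous functional. If $\mathcal Y=[0,1]$ and $\Phi(p)=\varphi(\int y\,p(dy))$, the condition is that $\varphi$ be a difference of bounded concave functions on $[0,1]$. Every $C^2$ function qualifies. A primitive of a continuous nowhere differentiable function does not.

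Part (c) shows that no post-processing of fixed-length records can make the decomposition exact. It also shows that heavy tails are unavoidable without some control on the memory.

### 2.4 Training the Model

A second-order model predicts a law $\Pi$ on $\Delta$. Its target is $\Pi^*$, the law of $p_X$ given $X\in[x]$.

Let $\mathcal Y$ be compact, and let $(f_k)_{k\ge1}$ be dense in $C(\mathcal Y)$. Put $\Phi_k(p)=\exp(\int f_k\,dp-\max f_k)$ and $\pi_k=\int\Phi_k\,d\Pi$. Define the loss
$$\mathcal L(\Pi)=\sum_{k\ge1}2^{-k}\big(\pi_k^2-2\pi_kZ_{\Phi_k}\big),$$
where all the $Z_{\Phi_k}$ use the same record and the same $N$.

**Corollary 2.4.** *The loss $\mathcal L$ is integrable and at least $-2$. In every world, its expectation given $X\in[x]$ is uniquely minimized at $\Pi=\Pi^*$. If $\mathcal Y$ has at least two points, no loss that reads a bounded number of measurements has this last property.*

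The population minimizer is therefore exactly higher-order calibrated in the sense of Ahdritz et al. (2024).

### 2.5 Guarantees without Calibration

A *design with budget $B$* makes at most $B$ measurements in total. Each record is taken at a fresh independent input, which is observed. The lengths may be chosen adaptively. The impossibility results below already hold for $X$ uniform on $[0,1]$.

Convexity governs confidence bounds too, whether or not they come from unbiased estimators.

**Theorem 2.5.** *Let $\mathcal Y$ be a compact metric space, $\Phi$ continuous and $\delta\in(0,1)$. Put $\bar\Phi=\mathbb E\,\Phi(p_X)$. Then $\Phi$ is convex if and only if there are designs with budgets $B=1,2,\dots$ and outputs $U_B$ such that:*

1. *$\mathbb P(U_B\ge\bar\Phi)\ge1-\delta$ in every world;*
2. *for each $\varepsilon>0$, $\mathbb P(U_B>\bar\Phi+\varepsilon)\to0$ uniformly over the worlds with i.i.d. records.*

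Thus epistemic uncertainty can be certified to be small. Applying the theorem to $-\Phi$ shows that, unless it is affine, it has no lower confidence bound with the corresponding properties.

For regression on $\mathbb R$, an optimal bound can be written explicitly. Let $m$ be any fitted mean and $s>0$ any fitted scale, both obtained from separate data. Set
$$R_t=\frac{Y_t-m(X)}{s(X)},\qquad r(X)=\mathbb E[R_1\mid X],\qquad V=\mathbb E\,r(X)^2 .$$
The quantity $V$ is the epistemic mean squared error. A bound on $\mathbb ER_1^4$ is assumed known, and $s$ is rescaled so that $\mathbb ER_1^4\le1$.

For $B\ge8$, choose $J$ with $B/8<2^J\le B/4$. For $0\le j\le J$, collect $n_j$ records of length $2^j$, where
$$n_j=\Big\lceil\frac{Bw_j}{10\cdot2^j}\Big\rceil,\qquad w_j=\frac1{(j+1)^2}+\frac1{(J-j+1)^2}+\frac1{J+1}.$$
Let $R_{i,1}$ be the residual of the $i$-th record of length one. Let $D_{ij}$ be the statistic $D_j$ of the $i$-th residual record of length $2^j$. With $t=\log(4/\delta)$, define
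$$\hat V=\frac1{n_0}\sum_iR_{i,1}^2-\sum_{j=1}^J\frac1{n_j}\sum_iD_{ij}^2,\qquad U=\hat V+\sqrt{\frac{2t}{n_0}}+5\sqrt{t\sum_{j=1}^J\sum_i\frac{D_{ij}^4}{n_j^2}} .$$

Write $\bar R_L$ for the average of $R_1,\dots,R_L$. For $\beta\in(0,1]$ and $K\ge1$, let $\mathcal W(\beta,K)$ be the set of worlds with $\mathbb ER_1^4\le1$ and
$$\big(\mathbb E(\bar R_L-r(X))^4\big)^{1/2}\le KL^{-\beta}\qquad\text{for all }L\ge1 .$$
Short memory corresponds to $\beta=1$, and long memory to $\beta<1$. The procedure uses neither $\beta$ nor $K$.

**Theorem 2.6.** *The design has budget $B$. In every world with $\mathbb ER_1^4\le1$, one has $\mathbb P(U\ge V)\ge1-\delta$. In every world of $\mathcal W(\beta,K)$,*
$$\mathbb E|U-V|\le C(\beta,K,\delta)\times\begin{cases}B^{-1/2},&\beta>1/2,\\ B^{-1/2}\log B,&\beta=1/2,\\ B^{-\beta},&\beta<1/2.\end{cases}$$

On the event $U\ge V$, Markov's inequality shows that
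$$m(x)\pm s(x)\sqrt{U/\alpha}$$
contains $\mu(x)$ for a set of inputs of probability at least $1-\alpha$. This is the Chebyshev interval of Foglia et al., with coverage averaged over inputs. It needs neither their calibration hypothesis nor their independence hypothesis.

**Theorem 2.7.** *Fix $\beta\in(0,1]$ and $K\ge1$. For every design with budget $B$ and every output $\tilde V$, some world in $\mathcal W(\beta,K)$ satisfies*
$$\mathbb P\Big(|\tilde V-V|\ge\tfrac1{24}B^{-\min(\beta,1/2)}\Big)\ge\tfrac14 .$$
*If all records have a common length fixed in advance, the same holds with $B^{-\beta/(1+2\beta)}$ in place of $B^{-\min(\beta,1/2)}$.*

The bound $B^{-1/2}$ is proved with noiseless worlds, so it also applies to independent replicates. For $\beta>1/2$, dependence therefore costs nothing in rate. Equal lengths lose a power of $B$ for every $\beta$.

## 3 Related Work

### 3.1 Replicates and Calibration

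Johnson et al. (2024) obtain calibration-free intervals from independent binary pairs. Ahdritz et al. (2024) approach higher-order calibration through $k$ independent labels. Ciosek et al. (2026) study rates of second-order calibration from pairs. Newman (2026) gives conditions under which three or four conditionally independent observations determine a mixing law. All of these works assume independence given the input or latent variable, which is the assumption removed here.

Okui and Yanagi (2019) estimate distributions of long-run means from dependent panels, using mixing conditions and a growing record length.

### 3.2 Unbiased Estimation

With i.i.d. samples of fixed size, the estimable functionals are the polynomial ones (Halmos, 1946). With sequential coin tosses, every continuous function from $[0,1]$ to $(0,1)$ has a bounded unbiased estimator (Keane and O'Brien, 1994). Jacob and Thiery (2015) study nonnegative estimators from i.i.d. samples. Theorem 2.3 answers the corresponding questions for ergodic sources, and I know of no earlier such characterization.

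The splicing argument in its proof combines two earlier ideas. One is the density of ergodic laws among stationary laws (Parthasarathy, 1961), which also underlies limits on testing ergodic processes (Ryabko, 2012). The other is the use of rare perturbations against nonnegative estimators by Jacob and Thiery. The device of hiding a random world behind a continuous input is as in Barber (2020).

### 3.3 Connection to Blanchet et al. (2019)

Formula (1) is the randomized multilevel estimator of Blanchet, Glynn and Pei, with consecutive halves in place of odd and even samples. Their estimator builds on McLeish (2011) and Rhee and Glynn (2015). Their analysis uses independent samples or regeneration, together with a decay rate for the increments. Dorfman and Levy (2022) use related estimators to adapt to a finite unknown mixing time. The sign of the increments for convex functionals appears in Giles and Goda (2019), and the three regimes of Theorem 2.6 are familiar from multilevel Monte Carlo (Giles, 2015).

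The new points here are exactness for every ergodic law, the converse statements, confidence bounds that assume no decay, and lower bounds over all designs.

### 3.4 Connection to Allan Variances

The quantities $2\,\mathbb ED_j^2$ are Allan variances (Allan, 1966), and the decomposition of the process variance over scales is classical (Percival, 1995). Adding and subtracting noise to obtain two labels is the device of data fission (Leiner et al., 2025), which uses knowledge of the noise law. Theorem 2.1 extracts the required noise from the record itself.

## 4 Validation

The examples below are exact calculations. No numerical experiments were performed.

### 4.1 Autoregressive Noise

Take stationary autoregressive noise with unit variance and correlation $\rho^{|u|}$ at lag $u$. The averages of two consecutive blocks of length $L$ have covariance
$$\frac{\rho\,(1-\rho^L)^2}{L^2(1-\rho)^2}.$$
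A calibrated model trained on these halves adds this amount to its epistemic variance. It overstates its error when $\rho>0$ and understates it when $\rho<0$. For $Y^\pm$ the added amount is zero, whatever the value of $\rho$.

### 4.2 Tonal Noise

Take $Y_t=\mu+\sqrt2\cos(\omega t+\phi)$, with $\phi$ uniform and $\omega/2\pi$ irrational. This idealized rotor tone is ergodic but not mixing. The two block averages have covariance
$$\cos(\omega L)\left(\frac{\sin(\omega L/2)}{L\sin(\omega/2)}\right)^2,$$
whose sign oscillates with $L$. Theorem 2.1 applies without change.

These biases can be small in a long record. By Theorem 2.3(c), however, no fixed-length protocol removes them for all ergodic signals.

## 5 Conclusion

Independent replicates are not needed to separate aleatoric from epistemic uncertainty. One ergodic record of random length suffices, and concavity determines what it can measure. In practice, the results recommend many short records together with a few long ones.

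Some limits remain. The records must be stationary from their first sample, and the guarantees concern the input distribution that was sampled. A mean length close to one comes at the price of a large variance. At $\beta=1/2$, the upper and lower bounds differ by a logarithm.

## Appendix A. Proofs of the Theorems

### A.1 Three Lemmas

**Lemma A.1 (splicing).** *Fix an estimator and a measurable function $g\ge0$, and write $G(P)=\mathbb E_Pg(Z)\in[0,\infty]$. Take finitely or countably many $P_k\in\mathcal E$, positive weights $\lambda_k$ summing to one, and real numbers $c_k<G(P_k)$. Then some $P\in\mathcal E$ satisfies*
$$p_P=\sum_k\lambda_kp_{P_k},\qquad G(P)\ge\sum_k\lambda_k\max(c_k,0).$$
*Consequently, if $G$ is finite on $\mathcal E$, then*
$$h_g(p)=\sup\{G(P):P\in\mathcal E,\ p_P=p\}$$
*is bounded and concave on $\Delta$.*

*Proof.* Choose $\eta_k\in(0,1)$. Define a Markov chain on pairs $(k,\omega)$, with $\omega\in\mathcal Y^{\mathbb N}$, as follows. With probability $1-\eta_k$, it keeps $k$ and shifts $\omega$ by one step. With probability $\eta_k$, it *restarts* from the probability law
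$$\nu\ \propto\ \sum_l\lambda_l\eta_l\,\delta_l\otimes P_l .$$

The law $\pi=\sum_k\lambda_k\,\delta_k\otimes P_k$ is invariant. Indeed, each $P_k$ is shift invariant, and restarts remove and restore the same mass $\lambda_k\eta_k$ in type $k$.

The stationary chain is ergodic. Otherwise there would be a set $A$ with $0<\pi(A)<1$ such that the chain almost surely neither enters nor leaves $A$. A restart is possible from every state, so both $\nu(A)$ and $\nu(A^c)$ would vanish.

Let $Y_t$ be the first coordinate of the current $\omega$. Its law $P$ is a factor of an ergodic process, so $P\in\mathcal E$. Its marginal is $\sum_k\lambda_kp_{P_k}$. We call $P$ the *splice* of the $P_k$.

Until the first restart, the estimator reads the initial sequence $\omega$. Given the initial type, the time of that restart is independent of $\omega$ and of the auxiliary randomness. Since $g\ge0$,
$$G(P)\ge\sum_k\lambda_k\,\mathbb E_{P_k}\big[g(Z)(1-\eta_k)^{\tau}\big].$$
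As $\eta_k\downarrow0$, the $k$-th expectation increases to $G(P_k)$. Choosing each $\eta_k$ small enough proves the first claim.

Now suppose that $G$ is finite on $\mathcal E$. If it were unbounded, we could take $G(P_k)>c_k=2^k$ and $\lambda_k=2^{-k}$, and obtain $G(P)=\infty$. Hence $G$ is bounded. The set defining $h_g(p)$ is nonempty, because it contains the value at the i.i.d. law. Splicing two laws that nearly attain $h_g(p)$ and $h_g(p')$ gives
$$h_g(\lambda p+(1-\lambda)p')\ge\lambda h_g(p)+(1-\lambda)h_g(p').\qquad\square$$

**Lemma A.2 (uninformative inputs).** *Let $\Gamma$ be a probability law on $\mathcal E$, with mean $\bar P=\int P\,\Gamma(dP)$. Split $[0,1]$ into $M$ equal cells, give each cell an independent draw from $\Gamma$, and let $X$ be uniform.*

*Averaged over these draws, $n$ inputs and their records are within total variation $n^2/M$ of $n$ uniform inputs accompanied by $n$ independent records from $\bar P$, independent of the inputs. For each $\Gamma$-integrable $\Psi$, the world average $\int_0^1\Psi(P_x)\,dx$ tends to $\int\Psi\,d\Gamma$ in probability as $M\to\infty$.*

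*Proof.* The two laws of the records agree given that the inputs lie in distinct cells. This event fails with probability at most $n^2/M$. The second claim is the law of large numbers. $\square$

**Lemma A.3.** *Let $W_1,\dots,W_n$ be independent, nonnegative and integrable. Put $S=\sum_iW_i$ and $\|W\|^2=\sum_iW_i^2$. For $t>0$,*
$$\mathbb P\big(S-\mathbb ES>5\sqrt t\,\|W\|\big)\le3e^{-t}.$$

*Proof.* Suppose first that $\sum_i\mathbb P(W_i>0)\le8t$. By the Chernoff bound, with probability at least $1-e^{-t}$, at most $16t$ terms are nonzero. On that event, Cauchy–Schwarz gives $S\le4\sqrt t\,\|W\|$.

Otherwise, by continuity, there is $\rho>0$ for which
$$Q=\sum_i\min(W_i/\rho,1)^2$$
has mean $8t$. The Chernoff bounds give $4t\le Q\le16t$ with probability at least $1-2e^{-t}$. Also $\mathbb E\prod_i(1+W_i/\rho)\le e^{\mathbb ES/\rho}$. So, with probability at least $1-e^{-t}$,
$$\sum_i\log(1+W_i/\rho)\le\mathbb ES/\rho+t .$$
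On both events, the inequality $u-\log(1+u)\le u\min(u,1)$ gives
$$S-\mathbb ES\le\rho t+\sum_iW_i\min(W_i/\rho,1)\le\rho t+\|W\|\sqrt Q .$$
Since $4t\le Q\le\|W\|^2/\rho^2$, the first term is at most $\sqrt t\,\|W\|/2$. The second is at most $4\sqrt t\,\|W\|$. $\square$

### A.2 Proof of Theorem 2.1 and Corollary 2.2

Let $\bar Y_L$ be the average of the first $L$ values. The two half-averages at level $j$ are $\bar Y_{2^j}\pm D_j$. By stationarity, both have the law of $\bar Y_{2^{j-1}}$. Therefore
$$\mathbb ED_jD_j^\top=\operatorname{Cov}(\bar Y_{2^{j-1}})-\operatorname{Cov}(\bar Y_{2^j}). \tag{2}$$
The mean ergodic theorem gives $\operatorname{Cov}(\bar Y_L)\to0$. Hence $H=\chi D_N/\sqrt{q_N}$ satisfies
$$\mathbb EHH^\top=\sum_{j\ge1}\mathbb ED_jD_j^\top=\Sigma .$$
The independent sign makes $H$ centered and uncorrelated with $Y_1$. The three identities follow.

For optimality, let $Z$ be the average of the two returned values. Then
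$$\mu^2\le\mathbb E_PZ^2\le\mu^2+\tfrac\kappa2\operatorname{Var}(Y_1).$$
Apply Lemma A.1 with $g(z)=z^2$ to the constant records $0$ and $1$, with equal weights. For each $\varepsilon>0$, this gives an ergodic law with $\mu=1/2$, variance $1/4$ and $\mathbb EZ^2\ge1/2-\varepsilon$. Thus $1/4+\kappa/8\ge1/2$, that is, $\kappa\ge2$.

For the corollary, apply the law of total covariance within $[x]$. It gives
$$\operatorname{cov}_\theta(x)=\operatorname{Var}(\mu(X)\mid[x]),\qquad \sigma^2_\theta(x)=2\,\mathbb E[\operatorname{Var}(Y_1\mid X)\mid[x]]+\operatorname{cov}_\theta(x).\qquad\square$$

### A.3 Proof of Theorem 2.3

**Necessity in (a) and (b).** Let $Z$ be unbiased. Let $h_+$, $h_-$ and $h$ be the functions $h_g$ of Lemma A.1 for $g(z)=\max(z,0)$, $\max(-z,0)$ and $|z|$, respectively. They are bounded and concave.

For every $P$ with marginal $p$,
$$\mathbb E_P\max(Z,0)=\mathbb E_P\max(-Z,0)+\Phi(p).$$
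The last term depends only on $p$. Taking suprema over such $P$ therefore gives
$$\Phi=h_+-h_- .$$
This proves necessity in (b). If $Z\ge0$, then $h_-=0$, which proves necessity in (a).

The same reasoning gives $h\pm\Phi=2h_\pm$. Thus
$$h+\Phi\ \text{ and }\ h-\Phi\ \text{ are nonnegative, bounded and concave}, \tag{3}$$
and $\sup h=\sup_P\mathbb E_P|Z|$.

**Sufficiency in (a) and (b), and part (d).** Suppose that some function $h$ satisfies (3). If $\Phi=h_1-h_2$ with $h_1,h_2$ bounded and concave, one can take $h=h_1+h_2+C$ for a large constant $C$.

Since $\hat p_j=(\hat p_{j-1}+\hat p'_{j-1})/2$, condition (3) gives
$$|I_j[\Phi]|\le I_j[h]\qquad\text{for all }j\ge0 .$$
Consider first a stationary record taking finitely many values, so that no measurability of $h$ is needed. Stationarity makes the expectations telescope:
$$\sum_{j=0}^J\mathbb E|I_j[\Phi]|\le\sum_{j=0}^J\mathbb EI_j[h]=\mathbb Eh(\hat p_J)\le\sup h. \tag{4}$$

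For a general stationary record, apply to each coordinate a Borel map with finite range that moves points by at most $1/n$. The result is stationary. As $n\to\infty$, continuity of $\Phi$ and bounded convergence show that the left side of (4) is still at most $\sup h$. Letting $J\to\infty$ gives
$$\mathbb E_P|Z_\Phi|\le\sum_{j\ge0}\mathbb E_P|I_j[\Phi]|\le\sup h. \tag{5}$$

By Fubini's theorem and telescoping,
$$\mathbb E_PZ_\Phi=\sum_{j\ge0}\mathbb E_PI_j[\Phi]=\lim_{J\to\infty}\mathbb E_P\Phi(\hat p_J).$$
Birkhoff's theorem, applied to a countable dense subset of $C(\mathcal Y)$, gives $\hat p_J\to p_P$ almost surely. The limit is therefore $\Phi(p_P)$, and $Z_\Phi$ is unbiased.

If $\Phi$ is nonnegative and concave, every $I_j[\Phi]$ is nonnegative, so $Z_\Phi\ge0$. Finally, given any unbiased $Z$, use in (5) the function $h$ constructed from $Z$ above. This gives
$$\sup_P\mathbb E_P|Z_\Phi|\le\sup_P\mathbb E_P|Z| ,$$
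and proves (d).

**Part (c).** A continuous affine functional satisfies $\Phi(p)=\int\Phi(\delta_y)\,p(dy)$. So $\Phi(\delta_{Y_1})$ is a bounded unbiased estimator with $\tau=1$.

For the converses, fix $p,p'\in\Delta$ and $\lambda\in(0,1)$, and put $\bar p=\lambda p+(1-\lambda)p'$.

Suppose that $\tau\le T$. Splice the i.i.d. laws with marginals $p$ and $p'$, using weights $\lambda,1-\lambda$ and a common restart probability $\eta$. Let $A\subseteq\{1,\dots,T-1\}$ be the set of transitions at which a restart occurs. Given $A$, the law of the first $T$ values does not depend on $\eta$. Hence
$$\Phi(\bar p)=\sum_A\eta^{|A|}(1-\eta)^{T-1-|A|}\,e_A ,$$
where the conditional means $e_A$ do not depend on $\eta$. They are finite because $Z$ is integrable. Letting $\eta\to0$ gives
$$\Phi(\bar p)=e_\emptyset=\lambda\Phi(p)+(1-\lambda)\Phi(p').$$

Suppose instead that $Z$ has finite variance under every $P\in\mathcal E$. By Lemma A.1, $C=\sup_P\mathbb E_PZ^2$ is finite. Apply the lemma to the same two i.i.d. laws with
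$$g(z)=z+\varepsilon z^2+\frac1{4\varepsilon}\ \ge0 .$$
This yields $\Phi(\bar p)+\varepsilon C\ge\lambda\Phi(p)+(1-\lambda)\Phi(p')$ for every $\varepsilon>0$. Thus $\Phi$ is concave. The same argument for $-Z$ shows that it is convex. $\square$

### A.4 Proof of Corollary 2.4

Each $\Phi_k$ is continuous and convex, with values in $(0,1]$. Hence $Z_{\Phi_k}\le1$, and $Z_{\Phi_k}$ is unbiased by Theorem 2.3. It follows that $\mathbb E|Z_{\Phi_k}|\le2$. So $\mathcal L$ is integrable and at least $-2$.

With $\pi_k^*=\int\Phi_k\,d\Pi^*$,
$$\mathbb E\mathcal L(\Pi)-\mathbb E\mathcal L(\Pi^*)=\sum_k2^{-k}(\pi_k-\pi_k^*)^2 .$$
If this vanishes, then $\Pi$ and $\Pi^*$ agree on $p\mapsto\exp(\int f\,dp)$ for every $f\in C(\mathcal Y)$, by density. These functions span an algebra that contains the constants and separates the points of the compact space $\Delta$. The Stone–Weierstrass theorem gives $\Pi=\Pi^*$.

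Now suppose that a loss reads at most $T$ values. Consider two worlds. In the first, every record is i.i.d. uniform on two given points. In the second, each input is assigned a block of $T$ such i.i.d. values, and its record repeats that block periodically from a uniform phase. These periodic records are ergodic.

Averaged over inputs, the first $T$ values have the same law in both worlds. The law $\Pi^*$ is a point mass in the first world and not in the second. The same expected loss cannot have both as its unique minimizer. $\square$

### A.5 Proof of Theorem 2.5

Suppose that $\Phi$ is convex. Collect $L=\lfloor\sqrt B\rfloor$ records of length $L$. Let $U_B$ be the average of $\Phi$ over their empirical laws, plus
$$(\max\Phi-\min\Phi)\sqrt{\frac{\log(1/\delta)}{2L}} .$$
By Jensen's inequality, each term of the average has mean at least $\bar\Phi$. Hoeffding's inequality then gives property 1.

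For i.i.d. records, the empirical average of each continuous function converges in mean square, uniformly in the marginal. Since $\Delta$ is compact, $\Phi$ is uniformly continuous, and so the bias tends to zero uniformly. Another application of Hoeffding's inequality gives property 2.

Conversely, suppose that $\Phi$ is not convex. Then there are $p,p'$, $\lambda$ and $\gamma>0$ such that $\bar p=\lambda p+(1-\lambda)p'$ satisfies
$$\Phi(\bar p)=\lambda\Phi(p)+(1-\lambda)\Phi(p')+3\gamma .$$
Fix $B$ and consider two worlds.

- In the first, every input has the splice of the two i.i.d. laws, with weights $\lambda,1-\lambda$ and common restart probability $\eta$. Here $\bar\Phi=\Phi(\bar p)$.
- The second is the random world of Lemma A.2, in which $\Gamma$ selects the two i.i.d. laws with probabilities $\lambda$ and $1-\lambda$.

A design sees at most $B$ values from each of at most $B$ records. Its data laws in the two worlds are therefore within total variation $B^2\eta+B^2/M$. By property 1 in the first world, the averaged probability of $U_B\ge\Phi(\bar p)$ in the second is at least $1-\delta-B^2\eta-B^2/M$.

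The second world has $\bar\Phi\le\Phi(\bar p)-2\gamma$ with probability tending to one as $M\to\infty$. Take $\eta$ small and $M$ large. Some realization, which has i.i.d. records, then satisfies
$$\mathbb P(U_B\ge\bar\Phi+2\gamma)\ge(1-\delta)/2 .$$
This holds for every $B$, contradicting property 2. $\square$

### A.6 Proof of Theorem 2.6

**Budget.** Since $\sum_jw_j\le1+\pi^2/3<5$,
$$\sum_jn_j2^j\le B/2+2^{J+1}\le B .$$

**Validity.** As in (2), $\mathbb ED_{ij}^2=\mathbb E\bar R_{2^{j-1}}^2-\mathbb E\bar R_{2^j}^2$. Therefore
$$\mathbb E\hat V=\mathbb E\bar R_{2^J}^2=V+\mathbb E\big(\bar R_{2^J}-r(X)\big)^2\ \ge V. \tag{6}$$

For $u\ge0$ one has $e^{-u}\le1-u+u^2/2$. Together with $\mathbb ER_1^4\le1$, this gives
$$\mathbb E\exp\big(-\lambda(R_1^2-\mathbb ER_1^2)\big)\le e^{\lambda^2/2}\qquad(\lambda\ge0).$$
So the first sum in $\hat V$ falls below its mean by more than $\sqrt{2t/n_0}$ with probability at most $e^{-t}$.

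The variables $D_{ij}^2/n_j$ are independent, nonnegative and integrable. By Lemma A.3, their sum exceeds its mean by more than the last term of $U$ with probability at most $3e^{-t}$. Hence $U\ge\mathbb E\hat V\ge V$ with probability at least $1-4e^{-t}=1-\delta$.

**Accuracy.** Put $A=\sum_{j=1}^J\mathbb ED_{1j}^4/n_j$. Independence gives $\operatorname{Var}\hat V\le1/n_0+A$. By (6) and Jensen's inequality,
$$\mathbb E|U-V|\le K2^{-\beta J}+\frac{1+\sqrt{2t}}{\sqrt{n_0}}+(1+5\sqrt t)\sqrt A .$$
Here $2^J>B/8$ and $n_0\ge B/10$, so the first two terms have the required order.

Minkowski's inequality gives $\|D_{1j}\|_4\le\|\bar R_{2^{j-1}}-r(X)\|_4$. Thus $\mathbb ED_{1j}^4\le4K^22^{-2\beta j}$, and
$$A\le\frac{40K^2}{B}\sum_{j=1}^J\frac{2^{(1-2\beta)j}}{w_j}.$$

- If $\beta>1/2$, use $1/w_j\le(j+1)^2$. The sum is bounded, so $A=O(B^{-1})$.
- If $\beta=1/2$, use $1/w_j\le J+1$. This gives $A=O(B^{-1}\log^2B)$.
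- If $\beta<1/2$, use $1/w_j\le(J-j+1)^2$. The sum is $O(2^{(1-2\beta)J})$, so $A=O(B^{-2\beta})$. $\square$

### A.7 Proof of Theorem 2.7

It suffices to specify the residual records. Suppose that the design uses at most $n$ records, each of length at most $T$. We construct two pairs of laws $\Gamma$ for use in Lemma A.2.

**First pair.** The record is constant, equal to $1$ with probability $v$ and to $0$ otherwise. Take $v=1/2$ or $v=1/2+1/(8\sqrt n)$. All the resulting worlds lie in $\mathcal W(\beta,K)$, and $V\to v$ in probability as $M\to\infty$.

The Kullback–Leibler divergence per record is at most $1/(16n)$. By Pinsker's inequality, the laws of $n$ independent records are within total variation $\sqrt{1/32}<0.18$. The gap between the limits of $V$ is $1/(8\sqrt n)$.

**Second pair.** For i.i.d. standard Gaussian variables $\xi_t$, let
$$\zeta_t^{(T)}=T^{-1/2}\sum_{i=1}^T\xi_{t+i}.$$
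This process is ergodic, with covariance $(1-|u|/T)_+$ at lag $u$. Put $a^2=T^{-\beta}/8$, and compare
$$R_t=\sqrt2\,a\,\zeta_t^{(2T)}\qquad\text{with}\qquad R_t=a\,b+a\,\zeta_t^{(T)} ,$$
where $b$ is a standard Gaussian variable drawn once per cell.

After averaging over $b$, both processes are centered and Gaussian. Both have covariance $2a^2-a^2|u|/T$ for $|u|\le T$. Their first $T$ values therefore have the same law. In the first case $V=0$. In the second, $V\to a^2$ in probability. The gap is $T^{-\beta}/8$.

It remains to check membership in $\mathcal W(\beta,K)$. The average of $L$ values of $\zeta^{(T)}$ has variance at most $\min(1,T/L)\le(T/L)^\beta$. In both cases, therefore,
$$\big(\mathbb E(\bar R_L-r(X))^4\big)^{1/2}\le2\sqrt3\,a^2(2T/L)^\beta\le L^{-\beta}.$$
The fourth moment of $R_1$ equals $12a^4<1$ in the first case and converges to that value in the second. So the worlds lie in $\mathcal W(\beta,K)$ with probability tending to one.

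**Conclusion.** Take either pair, with gap $\gamma$. Suppose that $\mathbb P(|\tilde V-V|\ge\gamma/3)<1/4$ throughout $\mathcal W(\beta,K)$. Consider the test that selects the limit of $V$ nearest to $\tilde V$. As $M\to\infty$, its two error probabilities sum to at most $1/2+o(1)$. Lemma A.2 and the total variation bounds force this sum to be at least $0.82-o(1)$, a contradiction.

Some world therefore has error at least
$$\tfrac1{24}\max\big(n^{-1/2},T^{-\beta}\big)$$
with probability at least $1/4$.

Every design satisfies the hypothesis with $n=T=B$, which proves the first claim. With a common length $T$, one may take $n=\lfloor B/T\rfloor$. The second claim then follows from
$$\max\big((T/B)^{1/2},T^{-\beta}\big)\ge B^{-\beta/(1+2\beta)} .\qquad\square$$
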